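# A short proof of the convergence of the projected gradient method for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of a convex, continuously differentiable function over a closed convex subset of $\mathbb R^n$, and suppose that a minimizer exists. Iusem proved that the projected gradient method, with an Armijo search along the feasible direction and projection stepsizes in a fixed compact interval of $(0,\infty)$, either stops at a minimizer or converges to one. We give a shorter, self-contained proof under the same hypotheses. The accepted trial points force the iterates to converge, and the rejected ones force the limit to be optimal. Neither the theorem on stationarity of cluster points nor the quasi-Fejér theorem is needed. The argument also covers the Armijo search along the projection arc.

**Key words:** projected gradient method, convex optimization, Armijo search.

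## 1 Introduction

### 1.1 The problem

Throughout the paper, $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and $C\subset\mathbb R^n$ is nonempty, closed and convex. The problem is

$$\min f(x) \tag{1}$$
$$\text{s.t. } x\in C. \tag{2}$$

Iusem [9, Theorem 1] showed that, if (1)–(2) has a solution, then the projected gradient method with the Armijo search described in subsection 1.3 finds one, in finitely many steps or in the limit. The gradient need not be locally Lipschitz, and the level sets need not be bounded. Our purpose is to simplify the proof of this theorem while keeping its full generality.

### 1.2 The steepest descent method

For $C=\mathbb R^n$ the method is steepest descent. Convergence of its iterates under an Armijo rule, when minimizers exist, was proved by Burachik, Graña Drummond, Iusem and Svaiter [7] for convex objectives, and by Kiwiel and Murty [10] for quasiconvex ones. We borrow a device from this line of work: the iterates are compared with every point whose value is at most that of all the iterates, whether or not this point is known to be optimal. Convergence can then be settled before optimality.

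### 1.3 The projected gradient method

Let $P_C$ be the orthogonal projection onto $C$. A point $x\in C$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for every $y\in C$. Fix $\sigma\in(0,1)$. We call a point $w$ *accepted at $x$* if it passes the Armijo test

$$f(w)\le f(x)+\sigma\langle\nabla f(x),w-x\rangle, \tag{3}$$

and *rejected at $x$* otherwise. The method runs as follows.

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Stop if $x^k$ is stationary. If it is not, set

$$z^k=P_C\big(x^k-\beta_k\nabla f(x^k)\big), \tag{4}$$
$$x^{k+1}=x^k+\gamma_k(z^k-x^k). \tag{5}$$

We consider the two stepsize rules analyzed in [9].

i) *Search along the feasible direction.* The $\beta_k$ are arbitrary numbers in a fixed interval $[\tilde\beta,\hat\beta]\subset(0,\infty)$, and $\gamma_k$ is the largest of $1,\frac12,\frac14,\dots$ for which the point (5) is accepted at $x^k$. (This is rule (11)–(12) of [9], with a misprinted sign in the trial point corrected.)

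ii) *Search along the arc.* Here $\gamma_k=1$, a number $\bar\beta>0$ is fixed, and $\beta_k$ is the largest of $\bar\beta,\bar\beta/2,\bar\beta/4,\dots$ for which the point (4) is accepted at $x^k$.

After checking that the search terminates, the proof in [9] uses three ingredients. The first is a distance estimate with summable errors, and the second is the quasi-Fejér convergence theorem. The third is the classical stationarity of cluster points (see also [5]). Its proof makes the iterates and both stepsizes converge along a subsequence, and treats separately a positive and a zero limit of $\gamma_k$, the latter by two successive passages to the limit.

Bonettini and Prato [6] follow the same plan for a scaled method, quoting the stationarity theorem. Generalized convex objectives are treated in [14] and [2], and Hilbert space versions in [4], [3] and [11]. For a constant stepsize and a Lipschitz gradient, [1, Corollary 8] proves convergence first, but then also identifies the limit through a theorem on cluster points. Sato [12] has recently given a short argument for option (ii), based on a monotone energy which we use in (11) below. He assumes that $f$ is twice continuously differentiable and that $C$ is compact, and obtains optimality from a positive lower bound on the stepsizes. No such bound holds in the setting of [9]; see Remark 2 in Section 5.

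Our contribution is to dispense with both the stationarity theorem and the lower bound. In option (i), the last rejected trial point, when there is one, is

$$2x^{k+1}-x^k.$$

Once the iterates are known to converge, this point has the same limit, whatever the stepsizes do. A single inequality, valid for every $k$, then gives $z^k-x^k\to0$, and optimality follows. Sections 2 and 3 contain the whole proof. Section 4 treats option (ii).

## 2 Preliminaries

We use the gradient inequality for convex functions,

$$\langle\nabla f(u),v-u\rangle\le f(v)-f(u)\qquad(u,v\in\mathbb R^n), \tag{6}$$

and the characterization of the projection: for $u\in\mathbb R^n$ and $z\in C$,

$$z=P_C(u)\iff\langle u-z,y-z\rangle\le0\quad\text{for all }y\in C. \tag{7}$$

By (6), stationary points solve (1)–(2).

Take $x\in C$, $\beta>0$ and $\gamma\in(0,1]$, and write

$$g=\nabla f(x),\qquad z=P_C(x-\beta g),\qquad d=z-x,\qquad w=x+\gamma d.$$

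Then $w\in C$, and (7) says that

$$\langle g+d/\beta,\;y-z\rangle\ge0\quad\text{for all }y\in C. \tag{8}$$

Each outcome of the test (3) yields one estimate. Both are known in substance. The first condenses (22)–(29) of [9]. The second says that a gradient test of Tseng's type [13] is stricter than Armijo's; compare [11].

**Proposition 1.** *With the notation above:*

i) *If $w$ is accepted at $x$, then $f(w)\le f(x)$, and every $y\in C$ with $f(y)\le f(x)$ satisfies*

$$\|w-y\|^2-\|x-y\|^2\le\frac{2\beta}{\sigma}\big(f(x)-f(w)\big). \tag{9}$$

ii) *If $w$ is rejected at $x$, then*

$$\frac{\|d\|}{\beta}\le\frac{\|\nabla f(w)-\nabla f(x)\|}{1-\sigma}. \tag{10}$$

**Proof.** i) By (6), $\langle g,y-x\rangle\le0$. Using in turn $\gamma^2\le2\gamma$, (8), this inequality and (3), we get

$$
\begin{aligned}
\|w-y\|^2-\|x-y\|^2&=2\gamma\langle d,x-y\rangle+\gamma^2\|d\|^2\le2\gamma\langle d,z-y\rangle\\
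&\le2\gamma\beta\langle g,y-z\rangle\le-2\gamma\beta\langle g,d\rangle\le\frac{2\beta}{\sigma}\big(f(x)-f(w)\big).
\end{aligned}
$$

The choice $y=x$ shows that $f(w)\le f(x)$.

ii) Rejection and (6) give $\sigma\gamma\langle g,d\rangle<f(w)-f(x)\le\gamma\langle\nabla f(w),d\rangle$, so in particular $d\ne0$. Together with (8) at $y=x$, this yields

$$(1-\sigma)\frac{\|d\|^2}{\beta}\le(\sigma-1)\langle g,d\rangle<\langle\nabla f(w)-g,d\rangle\le\|\nabla f(w)-g\|\,\|d\|.\qquad\square$$

**Corollary 1.** *The search in option (i) terminates.*

**Proof.** If $x+2^{-j}d$ were rejected at $x$ for all $j\ge0$, letting $j\to\infty$ in (10) would give $d=0$. But $x$ is accepted at $x$. $\square$

## 3 Convergence properties in the convex case

**Theorem 1** (Iusem [9, Theorem 1]). *Let $f$ be convex and continuously differentiable, let $C$ be closed and convex, and suppose that (1)–(2) has a solution. Then the method (4)–(5) with option (i) either stops at a solution or produces an infinite sequence converging to a solution.*

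**Proof.** The method stops only at stationary points, which are solutions. So let $\{x^k\}\subset C$ be infinite.

*The sequence converges.* Let $T=\{y\in C: f(y)\le f(x^k)\text{ for all }k\}$. By Proposition 1(i) and $\beta_k\le\hat\beta$, the sequence $\{f(x^k)\}$ is nonincreasing, and so is, for each $y\in T$, the sequence

$$E_k(y)=\|x^k-y\|^2+\frac{2\hat\beta}{\sigma}\big(f(x^k)-f(y)\big). \tag{11}$$

Both terms in (11) are nonnegative. Taking for $y$ a solution, we see that $\{x^k\}$ is bounded, so it has a cluster point $\bar x\in C$. Since $f$ is continuous and $\{f(x^k)\}$ is nonincreasing, $\bar x\in T$. Thus $\{E_k(\bar x)\}$ is nonincreasing and has $0$ as a cluster point. It therefore tends to $0$, and $x^k\to\bar x$.

*The limit is a solution.* If $\gamma_k=1$, then $z^k=x^{k+1}$. Otherwise the point $x^k+2\gamma_k(z^k-x^k)=2x^{k+1}-x^k$ was rejected, and (10) applies to it. Hence, for every $k$,

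$$\frac{\|z^k-x^k\|}{\beta_k}\le\frac{\|x^{k+1}-x^k\|}{\tilde\beta}+\frac{\|\nabla f(2x^{k+1}-x^k)-\nabla f(x^k)\|}{1-\sigma}. \tag{12}$$

The right-hand side tends to $0$, because $x^k\to\bar x$ and $\nabla f$ is continuous. As $\beta_k\le\hat\beta$, also $z^k\to\bar x$. For $y\in C$, (8) now gives

$$0\le\Big\langle\nabla f(x^k)+\frac{z^k-x^k}{\beta_k},\;y-z^k\Big\rangle\longrightarrow\langle\nabla f(\bar x),y-\bar x\rangle.$$

So $\bar x$ is stationary, and hence a solution. $\square$

## 4 Option (ii): search along an arc

For option (ii) we need two more facts: the search terminates, and the last rejected point again stays close to the iterates. We use the nonexpansiveness of $P_C$, which follows by adding two instances of (7). Item (ii) below is a variant of a classical property of the projection arc; see [8, Lemma 2.2].

**Proposition 2.** *Let $x\in C$, $g=\nabla f(x)$ and $z(\beta)=P_C(x-\beta g)$.*

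i) *If $x$ is not stationary, then $z(2^{-j}\bar\beta)$ is accepted at $x$ for some integer $j\ge0$.*

ii) *$\|z(2\beta)-z(\beta)\|\le\|z(\beta)-x\|$ for all $\beta>0$.*

**Proof.** i) Suppose that all these points are rejected, and let $\beta=2^{-j}\bar\beta\to0$. Then $z(\beta)\to x$, so $(z(\beta)-x)/\beta\to0$ by (10) with $\gamma=1$. Passing to the limit in (8) shows that $x$ is stationary.

ii) Put $u=x-\beta g$ and $z=P_C(u)$. By (7), also $z=P_C(2u-z)$. Since $z(2\beta)=P_C(2u-x)$, nonexpansiveness gives the claim. $\square$

**Theorem 2** (Iusem [9, Theorem 2]). *Under the hypotheses of Theorem 1 on $f$, $C$ and the existence of a solution, the same conclusion holds for option (ii).*

**Proof.** We may again suppose that the sequence is infinite. The first part of the proof of Theorem 1, with $\bar\beta$ in place of $\hat\beta$, shows that $x^k\to\bar x\in C$.

Set $b_k=\min\{2\beta_k,\bar\beta\}$ and $w^k=P_C(x^k-b_k\nabla f(x^k))$. If $\beta_k=\bar\beta$, then $b_k=\bar\beta$ and $w^k=x^{k+1}$. Otherwise $b_k=2\beta_k$, the point $w^k$ was rejected, and $\|w^k-x^{k+1}\|\le\|x^{k+1}-x^k\|$ by Proposition 2(ii). Therefore $w^k\to\bar x$ and, by (10),

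$$\frac{\|w^k-x^k\|}{b_k}\le\frac{\|x^{k+1}-x^k\|}{\bar\beta}+\frac{\|\nabla f(w^k)-\nabla f(x^k)\|}{1-\sigma}\longrightarrow0.$$

Taking $(x,\beta,z)=(x^k,b_k,w^k)$ in (8) and letting $k\to\infty$, we find that $\bar x$ is stationary, and hence a solution. $\square$

## 5 Final remarks

1. In the proof of Theorem 1, the estimate (10) serves both to terminate the search and to identify the limit. It takes over the roles of Propositions 2, 3(ii) and 4 of [9]. The monotonicity of (11) replaces the quasi-Fejér theorem and the summation of errors. No limit of the stepsizes is taken, and not even the continuity of $P_C$ is used.

2. The stepsizes can tend to zero under the hypotheses of Theorem 1. Take $C=\mathbb R$, $f(x)=|x|^{3/2}$ and $\beta_k=1$. Each map $x\mapsto x-2^{-j}f'(x)$ is finite-to-one, so only countably many starting points lead to a finite run. On any other run, $|x^{k+1}|\le|x^k|$ forces $\gamma_k\le\frac43|x^k|^{1/2}\to0$. Hence an argument resting on a positive lower bound for the stepsizes cannot give the full theorem.

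3. The existence of a solution was used only to ensure that $T\ne\emptyset$. So if (1)–(2) has no solution, the run is infinite and $T$ is empty. It follows that $f(x^k)\to\inf_Cf$, and that $\|x^k\|\to\infty$, since any cluster point would lie in $T$. This recovers a known complement to the two theorems; compare [10] and [11].

4. The shortcut relies on the convergence in norm of the whole sequence. It does not reprove the stationarity of cluster points for general nonconvex objectives [9, Proposition 4], nor the weak convergence theorems in Hilbert spaces of [3], [4] and [11].
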